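# On the submodular functions and matroids that graph cuts can represent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which submodular functions can be written as minimum cuts with auxiliary nodes, motivated by a question of Jegelka, Lin and Bilmes on matroid rank functions. We prove that $24\,|S|\,|\mathcal V\setminus S|+\varphi(S)$ is graph-representable for *every* set function $\varphi$ with values in $[0,1]$, on a ground set $\mathcal V$ of any size. This is optimal up to the constant, since with a coefficient below $1$ the sum need not be submodular. We also show that at least $2^{2^{\lfloor n/8\rfloor}}$ matroids on $n$ elements have graph-representable rank functions. Consequently, doubly exponentially many matroids are multilinear over every field, and doubly exponentially many access structures have ideal secret sharing schemes. By contrast, a graphic matroid is graph-representable if and only if its graph has no $K_4$ minor, which answers the original question.

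## 1 Introduction

A function $f:2^{\mathcal V}\to\mathbb R$ on a ground set of $n$ elements is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq\mathcal V$. A common way to minimize such a function is to build a graph, possibly with auxiliary nodes, whose minimum cuts reproduce its values. Every function obtained in this way is submodular. Živný, Cohen and Jeavons [22] showed that the converse fails already for $n=4$. It remains to understand how large the graph-representable class is as $n$ grows.

The familiar members of the class are highly structured: maxima, truncations, coverage functions, and sums of these. We show that the class also has room for entirely unstructured functions. Let

$$K(S)=|S|\,|\mathcal V\setminus S|$$

be the cut function of the complete graph, and consider the energies

$$f(S)=\lambda K(S)+\varphi(S),\qquad \varphi:2^{\mathcal V}\to[0,1]\ \text{ arbitrary}. \tag{1}$$

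The second differences of $K$ equal $-2$, and those of $\varphi$ can be as large as $2$. Hence all functions (1) are submodular exactly when $\lambda\ge1$. Theorem 1 states that all of them are graph-representable when $\lambda\ge24$, whatever $n$ is. Thus, around $K$, the graph-representable cone and the submodular cone contain $\ell_\infty$-balls of the same radius, up to an absolute constant.

Our graphs have doubly exponential size, and exponential size is unavoidable (Section 4). The results therefore concern expressive power and do not give faster minimization algorithms.

### 1.1 Motivating question and the abundance of graph-representable matroids

Jegelka, Lin and Bilmes [11] represent uniform matroids, partition matroids, their duals, and one graphic matroid by cuts. They leave open whether every graphic matroid has such a representation. The natural candidates for graph-representable matroids are the gammoids, whose rank functions count disjoint paths in a directed graph. Gammoids are linear, and linear matroids are rare: for $n\ge12$, at most $2^{n^3/4}$ matroids on $n$ elements are linear over some field [14].

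For binary matroids, and so for graphic ones, we prove that the gammoids are the only graph-representable examples (Theorem 3). In general, however, fractional edge weights yield at least

$$2^{2^{\lfloor n/8\rfloor}}$$

graph-representable matroids (Theorem 2). There are at most $2^{2^n}$ matroids altogether, so this is the correct order of growth up to the constant in the top exponent.

This count has consequences outside optimization. Graph-representable matroids are *multilinear*, that is, representable by subspaces of equal dimension. Such matroids give *ideal* secret sharing schemes, in which no share is longer than the secret. We obtain doubly exponentially many multilinear matroids and ideal access structures (Corollaries 1 and 2). To our knowledge, no doubly exponential lower bound was known for either class.

### 1.2 Background on graph representations and multilinear matroids

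All submodular polynomials of degree at most three are graph-representable [3, 12], as are concave functions of nonnegative modular functions [11]. Živný et al. [22] characterize the case $n=4$. Ramalingam et al. [18] bound the number of auxiliary nodes by the number of monotone Boolean functions, and Iwamasa [10] studies more general encodings. Applying the known constructions to each monomial of $\varphi$ represents (1) with $\lambda=2^{O(n)}$, and we know of no earlier subexponential bound. Graphic matroids can also be treated by a sequence of flow computations (see [6]), which is a different matter from a representation by one graph.

Simonis and Ashikhmin [21] found a multilinear matroid that is not linear. Beimel et al. [2] showed that larger subspace dimensions give further examples. Nelson and van der Pol [15] proved that doubly exponentially many matroids satisfy Ingleton's inequality. Their count has a better top exponent than ours, but our matroids satisfy every linear rank inequality and have actual subspace representations.

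Both of our constructions use an idea from amortized complexity. Potechin [17] evaluates many copies of an arbitrary Boolean function at linear cost per copy, using a branching program whose states are themselves Boolean functions. A related argument appears in Razborov's work on submodular complexity measures [19]. Applebaum and Arkis [1] used amortization of this kind to obtain constant-rate, though not ideal, secret sharing for uniform access structures. Identity (3) below is a form of Potechin's construction. We also use the observation, familiar from monotone real circuits [20], that adding a multiple of $|S|$ makes any bounded function monotone.

There are two new steps. One is a tree gadget that simulates the program on all subsets of $\mathcal V$ at constant cost per pair of elements. The other is an integrality argument that turns the program into an exact matroid.

### 1.3 Notation and preliminaries

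For $S\subseteq\mathcal V$ we write $x_i=1$ if $i\in S$ and $x_i=0$ otherwise, and we put $x_B=|S\cap B|$. Consider a directed graph on $\mathcal V\cup\mathcal U\cup\{s,t\}$ with edge weights $w\ge0$. For $X\subseteq\mathcal V\cup\mathcal U$, let $\delta_sX$ be the set of edges leaving $X\cup\{s\}$. A function $f$ is *graph-representable* if, for some such graph and some constant $\gamma$,

$$f(S)+\gamma=\min_{U\subseteq\mathcal U}w(\delta_s(S\cup U))\qquad\text{for all }S\subseteq\mathcal V. \tag{2}$$

This class contains $K$, the constants and all modular functions. It is closed under nonnegative combinations, by using disjoint auxiliary nodes. It is closed under minimizing over a variable, whose node becomes auxiliary, and under fixing a variable, whose node is merged with $s$ or $t$.

A matroid is graph-representable if its rank function is. We write $[k]=\{1,\dots,k\}$, and $\oplus$ denotes addition modulo $2$.

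## 2 Representing arbitrary perturbations by graph cuts

**Theorem 1.** *For every finite set $\mathcal V$, every $\varphi:2^{\mathcal V}\to[0,1]$ and every $\lambda\ge24$, the function $\lambda K+\varphi$ is graph-representable.*

In particular, if $f$ is within additive error $\varepsilon$ of a graph-representable function, then $f+48\varepsilon K$ is exactly graph-representable. We begin with the building blocks of the proof.

**Maxima and negative products.** For Boolean variables $z_1,\dots,z_m$,

$$\max_j z_j=\min_{y\in\{0,1\}}\Big(y+\sum_jz_j(1-y)\Big),\qquad 1-\prod_jz_j=\min_{y\in\{0,1\}}\Big(1-y+\sum_jy(1-z_j)\Big).$$

Each right-hand side is a minimum cut with one auxiliary node.

**Integer variables.** Following Ishikawa [9], we encode $u\in\{0,\dots,L\}$ by bits $u^1\ge\dots\ge u^L$, where $u^h=1$ if and only if $u\ge h$. Call a function of $S$ and some integer variables *admissible* if, on these encodings, it agrees with a graph-representable function of $S$ and the bits. Sufficiently heavy edges $(u^{h+1},u^h)$ enforce the encoding. Therefore, minimizing an admissible function over its integer variables gives a graph-representable function of $S$.

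Sums of admissible functions are admissible. Any function of a single integer variable is modular in its bits, and so is admissible. The product $-x_iu=-\sum_hx_iu^h$ is admissible as well.

**Convex differences.** If $\psi:\mathbb Z\to\mathbb R$ is convex, then $\psi(u-v)$ is admissible [9]. Indeed, up to functions of $u$ or $v$ alone, it equals

$$\sum_{h,l}\big(2\psi(h-l)-\psi(h-l-1)-\psi(h-l+1)\big)\,u^hv^l,$$

and all these coefficients are nonpositive.

**Switches.** The following two functions are admissible, as the right-hand sides show:

$$\begin{aligned}
x_i|u-v|-x_i(u+v)&=-2\sum_hx_iu^hv^h,\\
(1-x_i)|u-v|-x_i(u+v)&=\sum_h\big(2\max\{x_i,u^h,v^h\}-2x_i-u^h-v^h\big).
\end{aligned}$$

An element of $\mathcal V$ can thus turn a coupling $|u-v|$ on or off, at the price of a side term $-x_i(u+v)$. We cannot simply add $x_i(u+v)$ back, because that function is not submodular. The main task is to cancel these side terms cheaply.

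### 2.1 Evaluating a function by permutations

Assume for now that $\varphi$ takes values in $\{0,1\}$. Let $\Omega$ be the set of all functions $\omega:2^{\mathcal V}\to\{0,1\}$, and let $N=|\Omega|$. For $T\subseteq\mathcal V$, define a permutation $\tau_T$ of $\Omega$ by

$$(\tau_T\omega)(A)=\omega(A\triangle T).$$

Then $\tau_S$ is the product of the commuting permutations $\tau_i=\tau_{\{i\}}$ with $i\in S$. The map $\omega\mapsto\omega\oplus\varphi$ is also a permutation, and

$$\big(\tau_S(\tau_S\omega\oplus\varphi)\big)(\emptyset)=(\tau_S\omega)(S)\oplus\varphi(S)=\omega(\emptyset)\oplus\varphi(S). \tag{3}$$

So two passes over the elements, with one fixed permutation between them, flip the bit $\omega(\emptyset)$ exactly when $\varphi(S)=1$.

### 2.2 A tree that cancels the side terms

We use two penalties on the integers,

$$P(z)=\lceil z^2/2\rceil,\qquad R(z)=\lfloor z^2/2\rfloor .$$

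Both are even and nonnegative. Starting at $z=0$, their successive differences are $1,1,3,3,\dots$ and $0,2,2,4,4,\dots$, so both are convex. They differ in that $P(z)\ge|z|$, whereas $R$ vanishes on $\{-1,0,1\}$. Under even shifts they behave identically:

$$\psi(z-2j)=\psi(z)-2jz+2j^2\qquad\text{for }\psi\in\{P,R\}\text{ and }j,z\in\mathbb Z. \tag{4}$$

Fix a rooted binary tree whose leaves are the elements of $\mathcal V$, and identify each tree node with its set $B$ of leaves. For every $B$ and every $\omega\in\Omega$, introduce three variables $a_B(\omega),b_B(\omega),c_B(\omega)$ with range $\{0,\dots,2n^2+1\}$.

We define energies $E_B$ recursively. For a leaf $B=\{i\}$, let

$$E_B=\sum_{\omega}\Big(x_i\,|a_B(\omega)-b_B(\tau_i\omega)|+(1-x_i)\,|a_B(\omega)-b_B(\omega)|\Big). \tag{5}$$

For a node $B$ with children $C$ and $D$, let

$$\begin{aligned}
E_B=E_C+E_D+\sum_\omega\Big(&P(a_C-a_B-2x_C)+P(b_C-c_B-2x_C)+R(c_C-b_B-2x_C)\\
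+\,&P(a_D-c_B-2x_D)+P(b_D-b_B-2x_D)+R(c_D-a_B-2x_D)\Big),
\end{aligned} \tag{6}$$

where all variables inside the sum have the argument $\omega$. Each line of (6) matches the three variables of a child with the three variables of $B$. The $P$-terms carry the computation, and the $R$-terms only complete these matchings.

For fixed $S$, call a term a *link* if it is a $P$-term, or a term of (5) whose factor $x_i$ or $1-x_i$ equals one. We regard a link as an edge between its two variables.

**Lemma 1.** *For every $S$, the links of $E_B$ form $N$ node-disjoint paths. The path that starts at $a_B(\omega)$ ends at $b_B(\tau_{S\cap B}\,\omega)$.*

*Proof.* For a leaf this is immediate from (5). Otherwise, put $\omega_1=\tau_{S\cap C}\,\omega$ and $\omega_2=\tau_{S\cap D}\,\omega_1=\tau_{S\cap B}\,\omega$. By induction, the path is

$$a_B(\omega),\ a_C(\omega),\ \dots,\ b_C(\omega_1),\ c_B(\omega_1),\ a_D(\omega_1),\ \dots,\ b_D(\omega_2),\ b_B(\omega_2).$$

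The maps $\omega\mapsto\omega_1$ and $\omega\mapsto\omega_2$ are bijections. Hence these paths are disjoint and use all links. □

Let $\sigma_B=\sum_\omega\big(a_B(\omega)+b_B(\omega)+c_B(\omega)\big)$. The next lemma replaces all side terms in a subtree by a single term at its top and a function of $S$ alone.

**Lemma 2.** *For every tree node $B$, the function*

$$F_B=E_B-2x_B\sigma_B-6N\sum_{A\subsetneq B}x_A^2$$

*is admissible, where the sum runs over the tree nodes strictly below $B$.*

*Proof.* Let $B=\{i\}$. Each variable $a_B(\omega)$ and $b_B(\omega)$ occurs in exactly two terms of (5). Therefore $F_B$ is a sum of $2N$ switches, including their side terms, and of the products $-2x_ic_B(\omega)$.

Now let $B$ have children $C$ and $D$. By (4), the first line of (6), summed over $\omega$, equals a sum of convex differences plus

$$-2x_C(\sigma_C-\sigma_B)+6Nx_C^2 .$$

The second line gives the same expression with $D$ in place of $C$. Since $x_C+x_D=x_B$, the two contributions involving $\sigma_B$ add up to $2x_B\sigma_B$. Thus $F_B$ equals $F_C+F_D$ plus a sum of convex differences. □

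### 2.3 Completing the representation

*Proof of Theorem 1.* The case $n\le1$ is trivial, so let $n\ge2$. Every $\varphi$ with values in $[0,1]$ is a convex combination of functions with values in $\{0,1\}$. It therefore suffices to treat the latter.

Take two copies of the tree construction, with the same $S$ and separate integer variables. Mark the second copy by primes, and omit the subscript $\mathcal V$ on the root variables. Define

$$\begin{aligned}
E=E_{\mathcal V}+E'_{\mathcal V}+\sum_\omega\Big(&P\big(a(\omega)-\omega(\emptyset)-2|S|\big)+R\big(b(\omega)-2|S|\big)+R\big(c(\omega)-2|S|\big)\\
+\,&R\big(a'(\omega)-2|S|\big)+P\big(b'(\omega)-\omega(\emptyset)-2|S|\big)+R\big(c'(\omega)-2|S|\big)\\
+\,&\big|b(\omega)-a'(\omega\oplus\varphi)\big|\Big).
\end{aligned} \tag{7}$$

**The minimum of $E$.** We claim that for every $S$, the minimum of $E$ over the integer variables is $N\varphi(S)$.

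Define the *level* of a tree node $B$ by $\ell_B=2\sum_{A\supseteq B}x_A$, where $A$ runs over $B$ and its ancestors. Then $0\le\ell_B\le2n^2$ and $\ell_{\mathcal V}=2|S|$. For a child $C$ of $B$ we have $\ell_C-\ell_B=2x_C$. The *deviation* of a variable $u$ at node $B$, in either copy, is $u-\ell_B$. When (5)–(7) are written in terms of deviations, all offsets $2x_C$, $2x_D$ and $2|S|$ disappear.

Count the two $P$-terms and the absolute value in (7) as links too. By Lemma 1 and (3), all links together form $N$ disjoint paths. The path indexed by $\omega$ runs from the constant $\omega(\emptyset)$, through a sequence of deviations, to the constant $\omega(\emptyset)\oplus\varphi(S)$.

Every link costs at least the absolute difference of its ends, so every path costs at least $\varphi(S)$. The remaining terms are nonnegative. Hence $E\ge N\varphi(S)$.

For equality, give every variable on the path indexed by $\omega$ the deviation $\omega(\emptyset)$, and give all other variables deviation $0$. These values lie in the allowed range. Every deviation is $0$ or $1$, so all $R$-terms vanish. On each path, the last link costs $P(\pm\varphi(S))=\varphi(S)$ and the other links cost nothing. This proves the claim.

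**Admissibility.** Consider one of the six penalties in the first two lines of (7), and let $u$ be its variable. By (4), it equals

$$-2|S|u+2|S|^2$$

plus a function of $u$ alone and a modular function of $S$. Summed over the six penalties and over $\omega$, the displayed terms give $-2|S|(\sigma_{\mathcal V}+\sigma'_{\mathcal V})+12N|S|^2$. It follows that

$$E-12N\sum_Bx_B^2=F_{\mathcal V}+F'_{\mathcal V}+\text{admissible terms},$$

where $B$ runs over all tree nodes. By Lemma 2, the left-hand side is admissible.

Minimize over the integer variables, divide by $N$, and add the modular function $12\sum_B|B|\,x_B$. We conclude that

$$\varphi(S)+12\sum_B|S\cap B|\,|B\setminus S| \tag{8}$$

is graph-representable, for every choice of the tree.

**Averaging.** Choose a tree in which every inner node of size $m$ has children of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Average (8) over all $n!$ assignments of the elements to the leaves. Two given elements both lie in $B$ with probability $|B|(|B|-1)/(n(n-1))$. The average is therefore $\varphi+\lambda_0K$, where

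$$\lambda_0=12\sum_B\frac{|B|(|B|-1)}{n(n-1)} .$$

The nodes at depth $d$ are disjoint and satisfy $|B|-1\le(n-1)/2^d$. Hence $\lambda_0\le12\sum_{d\ge0}2^{-d}=24$. Adding $(\lambda-\lambda_0)K$ completes the proof. □

## 3 Representing matroid rank functions

The functions of Theorem 1 have marginal values of order $n$, whereas those of a matroid rank function are $0$ or $1$. To obtain matroids, we place the permutations of Section 2.1 in a bipartite matching problem.

**Theorem 2.** *For all $k\ge1$ and $q\ge2$, there are at least $2^{q^k}$ graph-representable matroids of rank $4k$ on a fixed ground set of $4kq$ elements. In particular, for $n\ge8$, at least $2^{2^{\lfloor n/8\rfloor}}$ matroids on $[n]$ are graph-representable.*

We construct one matroid for each function $\varphi:\mathbb Z_q^k\to\{0,1\}$. In this section, $\Omega$ is the set of all functions $\mathbb Z_q^k\to\{0,1\}$, and $N=|\Omega|$. A *label* is a pair $(j,a)\in\Lambda=[k]\times\mathbb Z_q$. It acts on $\Omega$ by

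$$(\tau_{j,a}\omega)(z)=\omega(z+ae_j),$$

where $e_j$ is the $j$-th unit vector.

**The layered graph.** Let $\mathcal H$ be an undirected multigraph with nodes $(l,\omega)$, for $0\le l\le2k$ and $\omega\in\Omega$. *Step* $l$ consists of the edges between layers $l-1$ and $l$. Every label $(j,a)$ owns two perfect matchings:

- in step $j$, the matching $\omega\mapsto\tau_{j,a}^{-1}\omega$;
- in step $k+j$, the matching $\omega\mapsto\tau_{j,a}(\omega\oplus\varphi)$ if $j=1$, and $\omega\mapsto\tau_{j,a}\omega$ if $j>1$.

Parallel edges with different owners are distinct. Call $(0,\omega)$ *blocked* if $\omega(0)=0$, and call $(2k,\omega)$ *blocked* if $\omega(0)=1$. All other nodes are *free*. Each outer layer has $N/2$ free nodes, and each inner layer has $N$.

For $X\subseteq\Lambda$, let $\mu(X)$ be the largest number of edges owned by $X$ that can be assigned to distinct free endpoints. Put

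$$p(X)=2\mu(X)/N.$$

This function is nondecreasing, and adding one label increases it by at most $4$. For $y\in\mathbb Z_q^k$, let $X_y=\{(j,y_j):j\in[k]\}$.

**Lemma 3.** *The function $p$ is integer-valued. Moreover, $p(\Lambda)=4k$, and for every $y$,*

$$p(X_y)=4k-\varphi(y),\qquad p(X)=4|X|\ \text{ for all }X\subsetneq X_y .$$

*Proof.* Keep only the edges owned by $X$, and divide the nonempty steps into maximal runs of consecutive steps. Different runs touch disjoint layers, so $\mu(X)$ is the sum of their contributions. There are three cases.

*Case 1: some step $l$ of the run contains at least two matchings.* Assign one of them to layer $l-1$ and another to layer $l$. In every other step of the run, assign one matching to the layer farther from step $l$. Discard assignments to blocked nodes. Every free node in the layers of the run is now used, so the assignment is optimal. Its size is a multiple of $N/2$. For $X=\Lambda$ the size is $2kN$.

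*Case 2: every step of the run contains one matching, and the run does not include all $2k$ steps.* At least one end of the run is an inner layer. Assign every edge to its endpoint in the direction of that end. All these endpoints are free, so all edges are assigned, and their number is a multiple of $N$. If $X\subsetneq X_y$, then every run is of this kind, and $\mu(X)=2N|X|$.

*Case 3: each of the $2k$ steps contains one matching.* Then $X=X_y$ for some $y$, and the edges form $N$ disjoint paths of length $2k$. The path from $(0,\omega)$ reaches the state $z\mapsto\omega(z-y)$ in layer $k$. It ends in the state

$$z\mapsto\omega(z)\oplus\varphi(z+y).$$

Both of its ends are therefore blocked exactly when $\omega(0)=0$ and $\varphi(y)=1$. Such a path contributes $2k-1$, and any other path contributes $2k$. Hence $\mu(X_y)=2kN-\varphi(y)N/2$. □

The first two cases are what make an exact matroid possible. They show that the normalized value is an integer even on sets of labels that do not describe an input of $\varphi$.

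*Proof of Theorem 2.* Let $\mathcal V=\Lambda\times[4]$, and write $\mathcal V_X=X\times[4]$. Use one auxiliary node for each label, each edge of $\mathcal H$, and each free node of $\mathcal H$. Add directed edges

- of weight $1$ from each element of $\mathcal V$ to its label;
- of weight $2/N$ from each label to every edge that it owns;
- of weight $2/N$ from each edge of $\mathcal H$ to each of its free endpoints;
- of weight $2/N$ from each free node to $t$.

Fix $S$, and fix the set $X$ of labels on the source side of a cut. The edges of the first kind contribute $|S\setminus\mathcal V_X|$. By max-flow min-cut duality and flow integrality, the least possible contribution of the other edges is $(2/N)\mu(X)$. Thus the graph represents, with $\gamma=0$, the function

$$r(S)=\min_{X\subseteq\Lambda}\big(p(X)+|S\setminus\mathcal V_X|\big). \tag{9}$$

This function is submodular because it is graph-representable. By Lemma 3 and (9), it is integer-valued, it vanishes on $\emptyset$, and it increases by $0$ or $1$ when an element is added. So $r$ is the rank function of a matroid $M_\varphi$. Since each label adds at most $4$ to $p$, its rank is $p(\Lambda)=4k$.

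For $S\subseteq\mathcal V_{X_y}$, monotonicity of $p$ lets us restrict (9) to $X\subseteq X_y$. Lemma 3 then gives

$$r(\mathcal V_{X_y})=4k-\varphi(y),\qquad r(\mathcal V_{X_y}\setminus\{e\})=4k-1\quad\text{for all }e\in\mathcal V_{X_y}. \tag{10}$$

Hence $M_\varphi$ determines $\varphi$, and we obtain $2^{q^k}$ distinct matroids. For the last assertion, take $q=2$ and $k=\lfloor n/8\rfloor$, and add loops. □

The theorem has two immediate implications. First, by Nelson's bound [14], almost all graph-representable matroids are not linear over any field.

Second, the count has the right order in each rank $\rho$ with $4\le\rho\le n/2$. Adding loops and coloops gives at least $2^{\lfloor n/\rho\rfloor^{\lfloor\rho/4\rfloor}}$ graph-representable matroids of rank $\rho$ on $[n]$. There are at most $2^{\binom n\rho}$ matroids of that rank in total. The double logarithms of both bounds are $\Theta(\rho\log(n/\rho))$.

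### 3.1 Multilinear representations

A function $f$ is *multilinear* over a field $\mathbb F$ if there are an integer $d\ge1$ and subspaces $L_i$ of a finite-dimensional $\mathbb F$-vector space such that

$$\dim\sum_{i\in S}L_i=d\,f(S)\qquad\text{for all }S\subseteq\mathcal V.$$

A matroid is multilinear if its rank function is. We use the classical theorem that each gammoid is linear over every sufficiently large field [13, 16].

**Lemma 4.** *Let $f$ be rational-valued, nondecreasing and graph-representable, with $f(\emptyset)=0$. Then $f$ is multilinear over every field.*

*Proof.* Fix a minimizer in (2) for every $S$. The conditions on $(w,\gamma)$ then form a rational system of linear equations and inequalities, so they have a rational solution. After scaling, $w$ and $\gamma$ are integral and represent $d_0f$ for some positive integer $d_0$. Replace each edge by parallel edges of unit weight.

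Since $f$ is nondecreasing, allowing elements of $\mathcal V\setminus S$ on the source side does not lower the minimum cut. By Menger's theorem, $d_0f(S)+\gamma$ is thus the maximum number of edge-disjoint paths from $S\cup\{s\}$ to $t$.

Consider the gammoid of the line digraph whose targets are the edges entering $t$. The number of paths above is the rank, in this gammoid, of the set of edges with tails in $S\cup\{s\}$. Represent the gammoid by vectors over an extension of $\mathbb F$ of finite degree $d_1$. For $i\in\mathcal V\cup\{s\}$, let $W_i$ be the span of the vectors of the edges with tail $i$.

Then $\dim W_s=\gamma$, and the spaces $L_i=(W_i+W_s)/W_s$ satisfy $\dim\sum_{i\in S}L_i=d_0f(S)$ over the extension. Viewing them over $\mathbb F$ gives the claim with $d=d_0d_1$. □

**Corollary 1.** *For $n\ge8$, at least $2^{2^{\lfloor n/8\rfloor}}$ matroids on $[n]$ are multilinear over every field.*

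### 3.2 Ideal secret sharing

A perfect secret sharing scheme gives shares to participants so that authorized sets determine the secret and all other sets learn nothing about it. The family of authorized sets is its *access structure*. Brickell and Davenport [4] showed that access structures with ideal schemes come from matroids, and that every linear matroid supplies such a scheme. The next corollary shows that linear matroids account for only a vanishing fraction of them.

Call a scheme *scalar linear* if the secret is one field element and each share is a list of linear forms in the secret and uniformly random field elements. Its size is the total number of these forms.

**Corollary 2.** *On $n=8k-1$ participants, at least $2^{2^{k-1}}$ access structures have ideal perfect secret sharing schemes. Almost all of them require scalar linear schemes of size $2^{\Omega(n)}$, over every field.*

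*Proof.* Take $q=2$ and fix an element $e$ with label $(1,0)$. By (10), $e$ is not a loop. Represent $M_\varphi$ by subspaces $L_i$ over $\mathbb F_2$, and choose a uniformly random linear functional on the ambient space. The secret is its restriction to $L_e$. Participant $i\ne e$ receives its restriction to $L_i$.

The secret has $d$ bits, and each share has at most $d$ bits. If $r(S\cup\{e\})=r(S)$, then $L_e\subseteq\sum_{i\in S}L_i$, and the shares of $S$ determine the secret. Otherwise these two spaces intersect in $\{0\}$, and the shares are independent of the secret. The scheme is therefore perfect and ideal.

Let $y_1=0$. By (10), the set $\mathcal V_{X_y}\setminus\{e\}$ is authorized exactly when $\varphi(y)=1$. This gives at least $2^{2^{k-1}}$ distinct access structures.

The access structure of a scalar linear scheme of size at most $m$ is determined by a linear matroid on $m+1$ elements and an assignment of $m$ of them to participants. For $m\ge11$, there are at most $2^{(m+1)^3/4}n^m$ possibilities over all fields together [14]. For $m=\lfloor2^{(k-1)/3}\rfloor-1$, this number is $o\big(2^{2^{k-1}}\big)$. □

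## 4 Limits of the constructions

**The constant in Theorem 1.** For $n\ge4$, the constant $24$ cannot be replaced by any number below $5/4$. Subspace dimensions satisfy Ingleton's inequality [8],

$$f(12)+f(13)+f(14)+f(23)+f(24)\ \ge\ f(1)+f(2)+f(34)+f(123)+f(124).$$

Constants and modular functions satisfy it with equality, and adding them makes any function normalized and nondecreasing. By Lemma 4, the inequality therefore holds for every rational-valued graph-representable function.

Let $\varphi$ be $1$ on the five sets on the right and $0$ elsewhere. For rational $\lambda$, representability of $\lambda K+\varphi$ forces $20\lambda\ge16\lambda+5$. The bound extends to real $\lambda$, since increasing $\lambda$ preserves representability. The best constant thus lies in $[5/4,24]$.

**The number of nodes.** Suppose that a function with values in $\{0,\dots,24n^2\}$ has a representation with $m\ge n$ nodes. The linear system in the proof of Lemma 4 has $O(m^2)$ unknowns and coefficients in $\{0,\pm1\}$. It has a solution whose encoding length is polynomial in $m$, so only $2^{\mathrm{poly}(m)}$ such functions exist.

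Consequently, $2^{\Omega(n)}$ nodes are needed for almost all functions $24K+\varphi$ with Boolean $\varphi$, and for almost all graph-representable matroids.

**Open questions.** We do not know whether the top exponent in Theorem 2 can be raised to $n-o(n)$. We also do not know whether Theorem 1 holds, with some absolute constant, if one bounds only the second differences of $\varphi$.

## A The class of graph-representable binary matroids

**Theorem 3.** *A binary matroid is graph-representable if and only if it has no $M(K_4)$ minor. In particular, the graphic matroid of a graph $G$ is graph-representable if and only if $G$ has no $K_4$ minor.*

It is classical that $M(K_4)$ is not a gammoid (see [7, 16]). By Theorem 2, that fact alone does not exclude a representation with fractional weights. We therefore need a direct argument.

**Lemma 5.** *The rank function $r$ of $M(K_4)$ is not graph-representable.*

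*Proof.* Suppose that (2) holds for $r$. Put $\kappa(X)=w(\delta_sX)-\gamma$ for $X\subseteq\mathcal V\cup\mathcal U$, so that $\kappa(X)\ge r(X\cap\mathcal V)\ge0$. Let $T_1,\dots,T_4$ be the triangles of $K_4$. Choose $X_i$ with $X_i\cap\mathcal V=T_i$ and $\kappa(X_i)=2$.

For any $X$ and $Y$, the quantity

$$\kappa(X)+\kappa(Y)-\kappa(X\cup Y)-\kappa(X\cap Y) \tag{11}$$

is the total weight of the edges between $X\setminus Y$ and $Y\setminus X$, in both directions. For $i\ne j$, the ranks of $T_i\cup T_j$ and $T_i\cap T_j$ are $3$ and $1$. Hence

$$\kappa(X_i\cup X_j)=3,\qquad \kappa(X_i\cap X_j)=1,$$

and no edge of positive weight joins $X_i\setminus X_j$ to $X_j\setminus X_i$.

Let $X$ and $Y$ belong to the lattice generated by $X_1,\dots,X_4$ under unions and intersections. If $u\in X\setminus Y$ and $v\in Y\setminus X$, then the sets $\{i:u\in X_i\}$ and $\{i:v\in X_i\}$ are incomparable. So no edge of positive weight joins $u$ and $v$. Thus (11) vanishes on this lattice, and $\kappa$ obeys inclusion–exclusion there.

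The common edge of $T_2$ and $T_3$ is not in $T_1$, so $\kappa(X_1\cup(X_2\cap X_3))\ge3$. Applying (11) to $X_1\cup X_2$ and $X_1\cup X_3$ gives $\kappa(X_1\cup X_2\cup X_3)\le3$. By inclusion–exclusion, this value equals $6-3+\kappa(X_1\cap X_2\cap X_3)$. Hence $\kappa$ vanishes on this triple intersection, and by symmetry on all four. Finally,

$$3\le\kappa(X_1\cup X_2\cup X_3\cup X_4)=8-6+0-\kappa(X_1\cap X_2\cap X_3\cap X_4)\le2,$$

a contradiction. □

*Proof of Theorem 3.* Deleting or contracting an element fixes one variable of the rank function, up to an additive constant. Graph-representable matroids are therefore closed under minors, and Lemma 5 proves necessity.

Conversely, every binary matroid without an $M(K_4)$ minor is a gammoid [5], [16, Section 10.4]. In a directed graph defining this gammoid, split each vertex into an edge of weight $1$, and give the original edges a large weight. Add heavy edges from each element to the entrance of its vertex, and from the exit of each target to $t$. By Menger's theorem, the resulting graph represents the rank function. □
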